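# Clustering Balanced Mixtures of Many Discrete Distributions: The Price of One Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ individuals be drawn from a balanced mixture of $k$ product distributions over $\{0,1\}^K$. Suppose that the centers are at comparable distances from one another, and let $K\gamma$ be the smallest squared distance. We ask how large the sample must be for an efficient algorithm to recover the populations when $k$ grows. We give a polynomial-time algorithm that classifies every individual correctly once $K\gamma\ge1$ and
$$n\ \ge\ \frac{k^2}{K\gamma^2}+\frac{k^5}{(K\gamma)^4},$$
up to a factor $(nK)^\varepsilon$ in $\gamma$. Earlier algorithms for this model need $K\gamma\ge\min\{\sqrt k,\sqrt K\}$, or a sample whose exponent is unbounded as the separation falls. For $K\ge k^2$ and $K\gamma\le\sqrt K$ we prove a matching lower bound for low-degree polynomials. The fifth power is caused by observing one bit per feature: with two bits, a fourth power is enough.

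## 1 Introduction

In population stratification one observes $K$ genetic markers on each of $n$ individuals and must sort the individuals by population of origin. For two populations, Chaudhuri et al. (2007) showed that markers and individuals can be traded against each other, provided that each marker supplies two independent bits. Zhou (2008) obtained the same tradeoff from one bit per marker, using a maximum cut, and raised the question of attaining such tradeoffs algorithmically. We study the algorithmic tradeoff when there are many populations. In that case one bit is no longer as good as two.

**Statistical Model.** There are $k\ge2$ unknown centers $p_1,\dots,p_k\in[0,1]^K$. Each individual independently belongs to population $a$ with probability $w_a\in[\frac1{2k},\frac2k]$. Given its population, its $K$ bits are independent, with mean vector $p_a$. We write $D=nK$ for the data size, and
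$$\gamma=\min_{a\ne b}\frac{\|p_a-p_b\|^2}{K},\qquad \bar\gamma=\max_{a\ne b}\frac{\|p_a-p_b\|^2}{K},\qquad s=K\gamma .$$
Our results locate the threshold for the separation $s$ at
$$s_*=\min\left\{\sqrt K,\ \ k\sqrt{\frac Kn}+\Big(\frac{k^5}{n}\Big)^{1/4}\right\}.\tag{1}$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\delta>0$ and a randomized polynomial-time algorithm with the following property. Suppose that $n\ge32k\ln n$, that $\bar\gamma\le D^\delta\gamma$, and that*
$$K\gamma\ \ge\ D^{\varepsilon}(1+s_*).$$
*Given the sample, $k$ and $\gamma$, the algorithm returns the exact partition by population with probability $1-O_\varepsilon(1/n)$.*

The centers may be adversarial. No rank, incoherence or genericity condition is imposed.

For the converse, let $\chi$ be the indicator that the first two individuals come from the same population.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Let $k=2(q+1)$ with $q\ge7$ prime, let all $w_a=1/k$, and let $n\ge k$, $K\ge k^2$, $d\ge1$ and $0<s\le(2d)^{-C}s_*$. There is a prior on the centers such that:*

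1. *with probability at least $1-k^2e^{-K/18}$, all squared distances between centers lie in $[s,3s]$;*
2. *every polynomial $f$ of degree at most $d$ in the data satisfies $\mathbf E(f-\chi)^2\ge\operatorname{Var}\chi-k^{-2}$.*

Since $\operatorname{Var}\chi=(k-1)/k^2$, such polynomials explain at most a fraction $1/(k-1)$ of the variance. Thus for $K\ge k^2$ the algorithm meets the low-degree barrier, up to $D^\varepsilon$, at every sample size that Theorem 1 covers.

**Theorem 3.** *If each individual supplies two independent bits per feature, Theorem 1 holds with $(k^5/n)^{1/4}$ replaced by $(k^4/n)^{1/3}$ in (1).*

For example, let $K=k^2$ and $K\gamma=k^\eta$ with $0<\eta<1/2$. With two bits, $k^{4-2\eta+o(1)}$ individuals suffice. With one bit, the exponent is $5-4\eta$.

The results have three limitations.

* The algorithm needs comparable divergences, $\bar\gamma\le D^\delta\gamma$. We have not been able to remove this condition.
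* Theorem 1 holds for all $K$, but we prove it tight only for $K\ge k^2$.
* Theorem 2 is unconditional for polynomials, but it is only evidence about general algorithms.

The exponent of the running time depends on $\varepsilon$. We count real arithmetic operations and treat the singular value decomposition as a primitive.

### 1.1 Related Work

Blum et al. (2009) gave spectral algorithms for constant $k$. Spectral and semidefinite methods are now well understood; see Royer (2017), Giraud and Verzelen (2018) and Ndaoud (2022). As summarized by Carpentier and Verzelen (2026b), the best guarantees for these methods and for distance-based ones require
$$s\gtrsim\min\{\sqrt K,\ k\sqrt{K/n}+\sqrt k\}.$$
The term $\sqrt k$ does not decrease with $n$.

Higher moments go below $\sqrt k$. The sum-of-squares algorithms of Hopkins and Li (2018) and Kothari et al. (2018) reach $s=k^\eta$ for any fixed $\eta>0$, but the exponent of their sample size grows with $1/\eta$. Liu and Li (2022) reach polylogarithmic separation by recursive projection of moment tensors. They need a large polynomial sample, and their components must be translates of one distribution, which Bernoulli distributions are not. Diakonikolas and Kane (2024) develop that method and reach optimal separation for Gaussians, also assuming comparable distances. Our Lemma 9 borrows the idea of recursive projection from these two papers.

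For Gaussian noise, Even et al. (2024, 2025) proved a low-degree barrier at $\min\{\sqrt K,k\sqrt{K/n}\}$. Carpentier and Verzelen (2026a) added the term $(k^4/n)^{1/4}$ for $K\ge k$, and conjectured that the resulting bound is attainable. Theorem 2 rules out the Bernoulli analogue of that conjecture for low-degree polynomials. The same authors (2026b, 2026c) study $K<k$. In the first of those papers they use BCH codes to cancel Bernoulli moments. Our hard instance also cancels moments. In addition, it keeps every surviving moment small and hides the informative features.

A separate line of work learns the mixture as a distribution, in time exponential in $k$ (Feldman et al., 2008; Chen and Moitra, 2019). Chen and Moitra emphasize that one bit leaves some entries of a moment matrix inaccessible. That is our main obstacle too.

We also use three familiar devices: random splitting of the features (Chaudhuri and Rao, 2008), an $\ell_1$-constrained relaxation of sparse principal components (Vu et al., 2013), and the cumulant method of Schramm and Wein (2022).

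## 2 Preliminaries and Definitions

For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $|\cdot|_1$ is the sum of the absolute values of the entries. The restriction of a vector $x$ to a set $B$ of features is $x_B$. Fix $\varepsilon$ and put
$$L=\lceil8/\varepsilon\rceil+1,\qquad \zeta=\frac{\varepsilon}{100L},\qquad \Gamma=D^\zeta,\qquad \Lambda=D^\delta .$$
Finitely many powers $\Lambda^C$ will appear, with $C$ depending only on $\varepsilon$. We choose $\delta$ last, so that each of them is at most $\sqrt\Gamma$. We may assume that $D$ is large. Then constants and powers of $\ln D$ are less than $\Lambda$.

The algorithm works on sub-mixtures. In Sections 2–5, a mixture has at most $r\le D$ components, arbitrary weights, at most $K$ features, and mean $\bar p$. We write $\mathbf E_a$ for the average over components with these weights. We fix $R\ge D^{\varepsilon/2}=\Gamma^{50L}$ and set
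$$\Psi(r,R)=\frac{rK}{R^2}+\frac KR+\Big(1+\frac rR\Big)^4,\qquad m=\big\lceil\Gamma^{40L}\,r\,\Psi(r,R)\big\rceil .$$
A *subsample* consists of $m$ fresh individuals.

**Definition 4 (Regular Block).** A set $B$ of features is a *regular block* if $\|(p_a-p_b)_B\|^2\le R/4$ for all $a,b$, and $\mathbf E_a\mathbf E_b\|(p_a-p_b)_B\|^2\ge2R/\Lambda^2$.

Let $c\in[0,1]^K$ satisfy $\|c-\bar p\|\le\sqrt R/\Gamma$. We rescale each individual $x$ to $y=(x-c)/\sqrt R$, and each center to $v_a=(p_a-c)/\sqrt R$. All coordinates of $y$ and $v_a$ are at most $R^{-1/2}$ in absolute value. On a regular block,
$$\|(v_a)_B\|\le1\quad\text{for all }a,\qquad \mathbf E_a\|(v_a)_B\|^2\ge\Lambda^{-2}.\tag{2}$$

**Definition 5 (Score).** A *score of order $l$* consists of $2l$ disjoint sets of features $B_1^\pm,\dots,B_l^\pm$, called *slots*, and a matrix $P$. Each slot lies inside a regular block. The rows of $P$ are indexed by $\prod_tB_t^+$ and its columns by $\prod_tB_t^-$. We require $\|P\|\le1$ and $\operatorname{rank}P\le\Gamma r$. With the notation $y^\pm=\bigotimes_ty_{B_t^\pm}$, population $a$ receives the number
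$$f(a)=\langle v_a^+,Pv_a^-\rangle\in[-1,1].$$
The *value* of the score is $\mathbf E_af(a)$.

Because the slots are disjoint, the value equals $\langle P,M\rangle$, where
$$M=\mathbf E_a\,v_a^+(v_a^-)^{\mathsf T}=\mathbf E\,y^+(y^-)^{\mathsf T},\qquad \operatorname{rank}M\le r,\qquad \|M\|_*\le1.\tag{3}$$

## 3 The Approach

To classify an individual, we repeatedly discard populations that differ from it along some learned direction. The next theorem supplies the directions.

**Theorem 6.** *There is a polynomial-time procedure that takes $r$, $R$, a sample, and $\lceil\Gamma\rceil$ disjoint blocks. It returns a list $\mathcal E$ of unit vectors, at most $K$ per individual, each supported in one block. Suppose that the blocks are regular and that the sample has at least $\Gamma^{50L}r\Psi(r,R)$ members. Then with probability at least $1-D^{-10}$, for every vector $z$, the populations $a$ with*
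$$\max_{e\in\mathcal E}|\langle p_a-z,e\rangle|>\frac{\sqrt R}{4\Gamma}$$
*have total weight at least $1/(2\Gamma)$.*

The procedure first finds a score of value $\Lambda^{-O(1)}$ on each block. It then multiplies scores, restoring low rank after each multiplication, until the order is large. Finally it extracts directions from the resulting score.

### 3.1 Key Idea in the One-bit Construction

With two bits, the matrix $\mathbf E_av_av_a^{\mathsf T}$ can be estimated, and it gives a first score. With one bit its diagonal is inaccessible. The other entries may all vanish, and the same can happen at several higher orders.

The rank limits how long this can continue. If the accessible entries of a moment matrix are negligible, its spectrum must be flat. A matrix of rank $r$ cannot be flat over more than $r$ dimensions. At the first order where flatness fails, we show that the signal lives on about $r^2$ tuples of features, whatever that order is.

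A matrix of rank $r$ and unit trace on $r^2$ indices has entries of size about $r^{-5/2}$. At order two or more, each entry is estimated to accuracy $R^{-2}m^{-1/2}$. This gives the requirement $m\approx r^5/R^4$.

### 3.2 The Expected Value of a First Score

A *coloring* of a block gives each feature an independent uniform color in $[L]$ and an independent uniform sign. Let $B_t$ be the set of features of color $t$, divided by sign into $B_t^+$ and $B_t^-$. For nonempty $A\subseteq[L]$, let $M_A$ be the matrix (3) for the slots $B_t^\pm$, $t\in A$. Define the convex set
$$\mathcal P_A=\big\{P:\ \|P\|\le1,\ \ \|P\|_*\le r,\ \text{ and }\ |P|_1\le\Gamma^{3L}r^{5/2}\text{ if }|A|\ge2\big\}.$$

**Lemma 7.** *There is $\nu=\Lambda^{-C(\varepsilon)}$ such that the following holds on every regular block. With probability at least $\nu$ over the coloring, some $A$ and some $P\in\mathcal P_A$ satisfy $\langle P,M_A\rangle\ge\nu$.*

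*Proof.* All vectors are restricted to the block.

*Step 1: choosing two scales.* Let $\pi_i=\mathbf E_av_{a,i}^2$. Features with $\pi_i\le D^{-2}$ contribute at most $1/D$ to $\sum_i\pi_i$. So by (2) there is a power of two $g\ge1$ for which
$$H=\{i:\ 1/(2g)<\pi_i\le1/g\}$$
satisfies $\sum_{i\in H}\pi_i\ge\Lambda^{-3}$. Also $|H|\le2g$.

Let $J=\lceil2/\zeta\rceil$. For $0\le j\le J$ put
$$\mu_j=\mathbf E_a\sum_{i\in H}v_{a,i}^2\,\mathbf 1\{v_{a,i}^2>1/(R\Gamma^j)\},\qquad \eta_j=\Lambda^{-4(L+2)^{J-j}}.$$
Then $\mu_0=0$ and $\mu_J\ge\Lambda^{-3}-1/D\ge\eta_J$. Take the first $j$ with $\mu_j\ge\eta_j$, and set
$$\eta=\eta_j,\qquad h=R\Gamma^{j-1},\qquad S_a=\{i\in H:\ v_{a,i}^2>1/(h\Gamma)\}.$$
We obtain
$$|S_a|\le h\Gamma,\qquad \mathbf E_a\|(v_a)_{S_a}\|^2\ge\eta,\qquad \mathbf E_a\sum_{i\in H}v_{a,i}^2\mathbf 1\{v_{a,i}^2>1/h\}\le\eta^{L+2}.\tag{4}$$

The populations with $\|(v_a)_{S_a}\|^2\ge\eta/2$ have weight at least $\eta/2$. Each squared coordinate is at most $1/R$. By Chernoff's bound, with probability at least $1/2$ all these populations satisfy $\|(v_a)_{S_a\cap B_t}\|^2\ge\eta/(4L)$ for every $t$. Fix such colors, leaving the signs random.

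For nonempty $A\subseteq[L]$, let
$$\Omega_A=\bigcup_a\prod_{t\in A}(S_a\cap B_t).$$
Let $u_a^A$ be the tensor $\bigotimes_{t\in A}(v_a)_{B_t}$ with its entries outside $\Omega_A$ set to zero. Put $\rho_A=\mathbf E_au_a^A(u_a^A)^{\mathsf T}$. Then
$$\operatorname{rank}\rho_A\le r,\qquad \operatorname{tr}\rho_A\ge\frac\eta2\Big(\frac{\eta}{4L}\Big)^L.\tag{5}$$
Deleting coordinate $t$ from a tuple of $\Omega_A$ gives a tuple of $\Omega_{A\setminus t}$.

*Step 2: flatness must fail.* Define
$$\lambda_l=\frac{\Gamma^l}{g\,h^{l-1}},\qquad \omega_l=(10\cdot2^L)^l\,\eta^{L+2}.$$
Call a set $A$ of size $l$ *flat* if $\operatorname{tr}(\rho_A-\lambda_lI)_+\le\omega_l$, where $(\cdot)_+$ denotes the positive part.

Since $h/\Gamma\ge D^{\varepsilon/4}$, we have $\lambda_L\le\Gamma D^{-2}\le1/(\Gamma r)$. Let $l^*\le L$ be the first index with $\lambda_{l^*}\le1/(\Gamma r)$. A flat set of size $l^*$ would have $\operatorname{tr}\rho_A\le\omega_L+1/\Gamma$. This contradicts (5), because $\eta\le\Lambda^{-4}$ and $\eta^{L+2}\ge\Gamma^{-1/2}$.

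Take a nonempty set $A$ that is not flat and has least size $l\le l^*$. Let $Q$ project onto the eigenvectors of $\rho_A$ with eigenvalue above $\lambda_l$. It has rank at most $r$, is supported on $\Omega_A\times\Omega_A$, and satisfies
$$\langle Q,\rho_A\rangle>\omega_l+\lambda_l\operatorname{tr}Q.\tag{6}$$

*Step 3: the inaccessible entries contribute little.* For $t\in A$, let $\Delta_t$ erase every matrix entry whose row and column tuples differ in coordinate $t$. These maps are commuting orthogonal projections. They preserve the trace, the support condition, and the inequalities $0\preceq Q'\preceq I$.

We claim that every $Q'$ supported on $\Omega_A\times\Omega_A$ with $0\preceq Q'\preceq I$ satisfies
$$\langle Q',\Delta_t\rho_A\rangle\le5\omega_{l-1}+\frac{4\lambda_l}{\Gamma}\operatorname{tr}Q'.\tag{7}$$
If $l=1$, the left side is $\sum_iQ'_{ii}\pi_i\le\operatorname{tr}Q'/g$, which suffices.

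If $l\ge2$, write $u_a=u_a^{A\setminus t}$, and let $Q'_i$ be the diagonal block of $Q'$ in which coordinate $t$ equals $i$. Then
$$\langle Q',\Delta_t\rho_A\rangle=\sum_{i\in H\cap B_t}\mathbf E_a\,v_{a,i}^2\langle u_a,Q'_iu_a\rangle .$$
By (4), the terms with $v_{a,i}^2>1/h$ total at most $\omega_0$.

Split $u_a=u'_a+u''_a$ along the eigenspaces of $\rho_{A\setminus t}$ with eigenvalue at most $2\lambda_{l-1}$ and above $2\lambda_{l-1}$. Then $\mathbf E_au'_a(u'_a)^{\mathsf T}\preceq2\lambda_{l-1}I$. Since $A\setminus t$ is flat, $\mathbf E_a\|u''_a\|^2\le2\omega_{l-1}$. Also,
$$\langle u_a,Q'_iu_a\rangle\le2\langle u'_a,Q'_iu'_a\rangle+2\|u''_a\|^2 .$$
So the remaining terms total at most $4\lambda_{l-1}\operatorname{tr}Q'/h+4\omega_{l-1}$. As $\lambda_{l-1}/h=\lambda_l/\Gamma$, this proves (7).

Now expand $\prod_{t\in A}(\mathrm{id}-\Delta_t)$. In each term other than the identity, move all but one of the maps onto $Q$ and apply (7). Together with (6), this gives
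$$\Big\langle Q,\prod_{t\in A}(\mathrm{id}-\Delta_t)\rho_A\Big\rangle\ge\omega_l-5\cdot2^L\omega_{l-1}+\Big(1-\frac{2^{L+2}}\Gamma\Big)\lambda_l\operatorname{tr}Q\ge\frac{\omega_l}2.\tag{8}$$
The left side sums exactly over the entries whose row and column tuples differ in every coordinate.

Let $P$ be the submatrix of $Q$ with rows in $\prod_{t\in A}B_t^+$ and columns in $\prod_{t\in A}B_t^-$. Over the random signs, each entry counted in (8) is retained with probability $4^{-l}$, and no other entry is ever retained. Hence $\mathbf E\langle P,M_A\rangle\ge4^{-L}\omega_0/2$. Since $\langle P,M_A\rangle\le1$, it is at least $4^{-L}\omega_0/4$ with probability at least $4^{-L}\omega_0/4$. Thus $\nu=\Lambda^{-4(L+2)^{J+1}-1}$ will do.

*Step 4: sparsity.* Clearly $\|P\|\le1$ and $\|P\|_*\le r$. Suppose $l\ge2$. Then $\lambda_{l-1}>1/(\Gamma r)$, that is,
$$g\,h^{l-2}<\Gamma^lr .$$
If $g\ge h^2$, then $h^l\le gh^{l-2}$, so $|\Omega_A|\le r(h\Gamma)^l\le\Gamma^{2l}r^2$. If $g<h^2$, then $g^l\le(gh^{l-2})^2$, so $|\Omega_A|\le(2g)^l\le2^l\Gamma^{2l}r^2$. In both cases
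$$|P|_1\le|\Omega_A|\,\|Q\|_{\mathrm F}\le\Gamma^{3L}r^{5/2}.\qquad\blacksquare$$

## 4 Proof Techniques for Concentration

The algorithm does not need to know the scales or the sets in Lemma 7. It optimizes over $\mathcal P_A$.

**Lemma 8.** *From one subsample and one regular block we can compute, in polynomial time and with probability at least $1-\Gamma^{-2}$, a score of order at most $L$ and value at least $\nu/2$.*

*Proof.* Draw $\lceil\Gamma\rceil$ colorings. Except with probability $e^{-\sqrt\Gamma}$, one of them satisfies Lemma 7. For each coloring and each $A$, let $\hat M_A$ be the empirical mean of $y^+(y^-)^{\mathsf T}$. We show that, except with probability $\Gamma^{-10}$,
$$\sup_{P\in\mathcal P_A}|\langle P,\hat M_A-M_A\rangle|\le1/\Gamma.\tag{9}$$

Suppose $|A|\ge2$. The entries of $y^+(y^-)^{\mathsf T}$ are bounded by $R^{-2}$. By Hoeffding's inequality, all entries of $\hat M_A-M_A$ are at most $\Gamma R^{-2}m^{-1/2}$ in absolute value, except with probability $2K^{2L}e^{-\Gamma^2/2}$. The supremum is then at most
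$$\Gamma^{3L+1}\sqrt{\frac{r^5}{R^4m}}\le\frac1\Gamma .$$

Suppose $|A|=1$. Write $y^\pm=v_a^\pm+\xi^\pm$ and $\hat M_A-M_A=E_1+E_2$, where $E_2$ is the empirical mean of $\xi^+(\xi^-)^{\mathsf T}$. Since $\|P\|_{\mathrm F}^2\le\|P\|\,\|P\|_*\le r$, the supremum is at most $\sqrt r\|E_1\|_{\mathrm F}+r\|E_2\|$. For the first term, apply Markov's inequality to
$$\mathbf E\,r\|E_1\|_{\mathrm F}^2\le r(1+K/R)/m\le\Gamma^{-40L}.$$
For the second, condition on the populations. The vectors $\xi^\pm$ are then independent, centered and sub-Gaussian with variance proxy $1/R$. Bernstein's inequality and a union bound over $1/4$-nets of the two unit spheres give
$$\|E_2\|\le\frac{C}{R}\Big(\sqrt{\frac Km}+\frac Km\Big)$$
except with probability $2e^{-K}$. This probability is negligible, since regularity forces $K\ge2R/\Lambda^2$. So $r\|E_2\|=O(\Gamma^{-20L})$, which proves (9).

Maximize $\langle P,\hat M_A\rangle$, to accuracy $1/\Gamma$, over the colorings, the sets $A$ and $P\in\mathcal P_A$. These are semidefinite programs of polynomial size. By (9) and a union bound, the solution has $\langle P,M_A\rangle\ge\nu-3/\Gamma$. Delete its singular values below $1/\Gamma$. The rank becomes at most $\Gamma r$. Since $\|M_A\|_*\le1$, the value falls by at most $1/\Gamma$. $\blacksquare$

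Once first scores exist, the inaccessible entries play no further part.

**Lemma 9.** *Let $\theta\ge\Lambda^{-C(\varepsilon)}$ and $G=\lceil2/\theta^2\rceil$. Suppose we have $G$ scores on disjoint features, each of order at most $l=O_\varepsilon(1)$ and value at least $\theta$. From one subsample we can compute, in polynomial time and with probability at least $1-\Gamma^{-2}$, a score of value at least $\theta^2/4$ whose slots are those of two of the given scores.*

*Proof.* Denote the scores by $P_i$ and $f_i$. We have
$$\mathbf E_a\Big(\sum_if_i(a)\Big)^2\ge G^2\theta^2,\qquad \sum_i\mathbf E_af_i(a)^2\le G\le G^2\theta^2/2 .$$
So some pair $i\ne j$ has $\mathbf E_af_i(a)f_j(a)\ge\theta^2/2$.

Let $\phi_i^+$ be the projection of the tensor $y^+$ of score $i$ onto the column space of $P_i$. Let $\phi_i^-$ be the projection of its $y^-$ onto the row space. Put
$$Z_{ij}=(\phi_i^+\otimes\phi_j^+)(\phi_i^-\otimes\phi_j^-)^{\mathsf T},\qquad M_{ij}=\mathbf EZ_{ij}.$$
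The four factors are independent given the population. Hence $M_{ij}$ has rank at most $r$, and
$$\|M_{ij}\|_*\ge\langle P_i\otimes P_j,M_{ij}\rangle=\mathbf E_af_i(a)f_j(a).$$
For the pair found above, the singular value decomposition of $M_{ij}$ therefore gives a matrix $P$ of rank at most $r$ with $\|P\|\le1$ and $\langle P,M_{ij}\rangle\ge\theta^2/2$.

It remains to estimate $M_{ij}$. Given population $a$, each slot $B$ satisfies $\mathbf Ey_By_B^{\mathsf T}\preceq(v_a)_B(v_a)_B^{\mathsf T}+I/R$. Taking tensor products gives
$$\operatorname{Cov}(y^\pm\mid a)\preceq\big((1+1/R)^l-1\big)I\preceq(2l/R)I.\tag{10}$$
So $\mathbf E(\|\phi_i^\pm\|^2\mid a)\le1+2l\Gamma r/R$. The empirical mean $\hat M_{ij}$ of $Z_{ij}$ thus satisfies
$$\mathbf E\,r\|\hat M_{ij}-M_{ij}\|_{\mathrm F}^2\le\frac rm\Big(1+\frac{2l\Gamma r}R\Big)^4\le\Gamma^{-30L}.$$
By Markov's inequality, $\sqrt r\|\hat M_{ij}-M_{ij}\|_{\mathrm F}\le1/\Gamma$ for all pairs, with the required probability.

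Maximize $\langle P,\hat M_{ij}\rangle$ over the pairs and over matrices of rank at most $r$ and norm at most one on the projected spaces. A singular value decomposition does this. The maximizer is a score of value at least $\theta^2/2-2/\Gamma\ge\theta^2/4$. $\blacksquare$

## 5 Proof of Theorem 6

A score of large order and small rank must be aligned, in some slot, with each population that it rates highly. One member of that population is enough to find the alignment.

**Lemma 10.** *Fix a score with $U$ slots, where $2/\zeta\le U=O_\varepsilon(1)$. From a fresh individual we can compute in polynomial time at most $K$ unit vectors, each supported in one slot. If the individual belongs to a population $a$ with $|f(a)|\ge1/\Gamma$, then with probability at least $1-D^{-10}$ one of these vectors $e$ has $|\langle v_a,e\rangle|>2/\Gamma$.*

*Proof.* Number the slots $1,\dots,U$. Write $y_j$ and $v_j$ for the restrictions of $y$ and $v_a$ to slot $j$. View $P$ as a vector in the tensor product of all the slots, and let $\sigma_0$ be its outer product with itself. For $j=1,\dots,U$ do the following.

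1. Let $S_j$ be the partial trace of $\sigma_{j-1}$ over the slots after $j$. Output an orthonormal eigenbasis of $S_j$.
2. Put $W_j=y_jy_j^{\mathsf T}+\Gamma^{-2}I$. Let $\sigma_j$ be the partial trace over slot $j$ of $(W_j^{1/2}\otimes I)\sigma_{j-1}(W_j^{1/2}\otimes I)$.

All these matrices are positive semidefinite. For the analysis, let $v_{>j}=\bigotimes_{i>j}v_i$ and define
$$t_j=\operatorname{tr}\sigma_j,\qquad o_j=\langle v_{>j},\sigma_jv_{>j}\rangle,\qquad S'_j=(I\otimes v_{>j})^{\mathsf T}\sigma_{j-1}(I\otimes v_{>j}).$$
Then $t_0\le\Gamma D$, $o_0=f(a)^2\ge\Gamma^{-2}$ and $o_U=t_U$. Moreover,
$$t_{j-1}=\operatorname{tr}S_j,\quad t_j=\langle W_j,S_j\rangle,\qquad o_{j-1}=\langle v_j,S'_jv_j\rangle,\quad o_j=\langle W_j,S'_j\rangle .$$

Given $a$, the matrices $S_j$ and $S'_j$ are independent of $y_j$. By Hoeffding's inequality, each vector $e$ in their eigenbases satisfies $|\langle y_j-v_j,e\rangle|\le1/\Gamma$, except with probability $2\exp(-2R/\Gamma^2)$. Assume that all these bounds hold. Then for each such $e$,
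$$\tfrac12\langle v_j,e\rangle^2\le\langle e,W_je\rangle\le2\langle v_j,e\rangle^2+3\Gamma^{-2}.$$
The first inequality gives $o_j\ge o_{j-1}/2$. If no output vector has $|\langle v_a,e\rangle|>2/\Gamma$, the second gives $t_j\le11\Gamma^{-2}t_{j-1}$. In that case
$$\Gamma^{-2}\le o_0\le(22\,\Gamma^{-2})^U\,\Gamma D\le\Gamma^{1-U}D\le\Gamma/D .$$
This is false, because $\Gamma^3<D$. $\blacksquare$

*Proof of Theorem 6.* We first describe one trial. Let $c$ be the mean of one subsample. Then $\mathbf E\|c-\bar p\|^2\le K/m\le R\Gamma^{-40L}$, so $\|c-\bar p\|\le\sqrt R/\Gamma$ with probability $1-o(1)$.

Put $\nu_0=\nu/2$ and $\nu_{j+1}=\nu_j^2/4$. Scores of depth zero come from Lemma 8, each on its own block. A score of depth $j+1$ comes from Lemma 9, applied to $\lceil2/\nu_j^2\rceil$ scores of depth $j$. Build one score of depth $j_0=\lceil\log_2(1/\zeta)\rceil$. This uses $\Lambda^{O_\varepsilon(1)}\le\Gamma$ blocks and subsamples, and it succeeds with probability $1-o(1)$.

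The resulting score has at least $2/\zeta$ slots and value at least $\nu_{j_0}\ge4/\Gamma$. Since $f\le1$, the populations with $f(a)\ge1/\Gamma$ have weight at least $3/\Gamma$.

Apply Lemma 10 to every member of one more subsample, and put the outputs in $\mathcal E$. The expected weight of the populations absent from that subsample is at most $r/m$. Put $b=\sqrt R/\Gamma$. With probability at least $1/2$, the trial ensures that the populations with
$$\max_{e\in\mathcal E}|\langle p_a-\bar p,e\rangle|>b\tag{11}$$
have weight at least $1/\Gamma$. The sample is large enough for $\lceil10\log_2D\rceil$ independent trials. Pooling their lists makes the failure probability at most $D^{-10}$.

Now fix $z$, and let $\alpha$ be the weight named in the theorem. If $|\langle z-\bar p,e\rangle|\le3b/4$ for all $e\in\mathcal E$, then (11) gives $\alpha\ge1/\Gamma$.

Otherwise, after a change of sign, some $e$ has $\langle z-\bar p,e\rangle>3b/4$. The variable $\langle p_a-\bar p,e\rangle$ then exceeds $b/2$ on a set of weight at least $1-\alpha$. It is never below $-\sqrt R/2$, since $e$ is supported in one regular block. Its mean is zero. So $\alpha\sqrt R\ge(1-\alpha)b$, which gives $\alpha\ge1/(2\Gamma)$. $\blacksquare$

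## 6 Bounded Degree: Proof of Theorem 2

Recode the data as $Y\in\{\pm1\}^{n\times K}$. Let $X$ be its conditional mean given the centers and the populations. For a set $\alpha$ of entries, let $\kappa_\alpha$ be the joint cumulant of $\chi$ and the variables $X_{ij}$, $(i,j)\in\alpha$. The next lemma is a form of the bound of Schramm and Wein (2022). We include its short proof.

**Lemma 11.** *If all $|X_{ij}|\le1/2$, then every polynomial $f$ of degree at most $d$ satisfies*
$$\mathbf E(f(Y)-\chi)^2\ge\operatorname{Var}\chi-\sum_{1\le|\alpha|\le d}4^{|\alpha|}\kappa_\alpha^2 .$$

*Proof.* We may take $f$ multilinear. Write $g(z)=\mathbf Ef(X+z)=\sum_\alpha g_\alpha z^\alpha$. Let $Z$ be an independent matrix of uniform signs. Generate $Y_{ij}$ by copying $Z_{ij}$ with probability $1/2$, and otherwise drawing a sign with mean $2X_{ij}$. Then $\mathbf E(f(Y)\mid Z)=g(Z/2)$, so
$$\mathbf Ef(Y)^2\ge\sum_\alpha4^{-|\alpha|}g_\alpha^2 .$$
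The identity $\mathbf E\chi X^{\alpha'}=\sum_{\alpha\subseteq\alpha'}\kappa_\alpha\mathbf EX^{\alpha'\setminus\alpha}$ gives $\mathbf E\chi f(Y)=\sum_\alpha\kappa_\alpha g_\alpha$. Minimize over the $g_\alpha$, and use $\kappa_\emptyset=\mathbf E\chi$. $\blacksquare$

Suppose that $\alpha$ has $t\ge1$ entries, meets $h$ features, and meets $u$ individuals other than the first two. We call these individuals *inner*. There are at most $n^uK^h(3d^2)^t$ such sets.

The cumulant is a sum over partitions $\pi$ of its $t+1$ variables:
$$\kappa_\alpha=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}\mathbf E\prod_{\xi\in V}\xi .\tag{12}$$
The absolute values of the coefficients total at most $(t+1)^{t+1}\le(2d)^{2t}$.

Put $s_1=\min\{\sqrt K,k\sqrt{K/n}\}$ and $s_2=(k^5/n)^{1/4}$, so that $s_*\le2\max\{s_1,s_2\}$. We use one prior when $s_1$ is the larger and another when $s_2$ is. In both, the population of individual $i$ is a pair $(\epsilon_i,z_i)$, where $\epsilon_i$ is a uniform sign and $z_i$ is uniform on $k'=k/2$ labels. In Case $\iota\in\{1,2\}$ we show that the sets with given $(t,u,h)$ contribute at most
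$$k^{-2}\big((2d)^{O(1)}\,s/s_\iota\big)^t\tag{13}$$
to the sum in Lemma 11. Summing over $u,h\le t$ and over $t\ge1$ then proves the theorem, for $C$ large enough.

**Case 1: $s_1\ge s_2$.** This is the random-center prior of Even et al. (2024), adapted to bits. Let $X_{ij}=\beta\epsilon_i\sigma_{z_i,j}$, where the $\sigma_{z,j}$ are independent uniform signs and $\beta^2=3s/K\le1/4$. Hoeffding's inequality gives assertion 1.

View $\alpha$ as a bipartite graph on individuals and features, and add an edge between the first two individuals. If this graph is disconnected, then $\kappa_\alpha=0$ by independence. If an inner individual has just one entry, its sign makes every term of (12) vanish. So we may assume that the graph is connected and that $u\le t/2$.

Consider one part $V$ in (12). Averaging over $\sigma$ gives zero unless, in each feature, the entries of $V$ can be paired so that paired individuals have equal labels. If $\chi\in V$, we also need $z_1=z_2$. Thus $h\le t/2$, and there are at most $t^t$ ways to choose the pairings in all the parts.

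Each choice gives a graph of label equalities on $u+2$ individuals. A feature with $2j$ entries contributes $j$ edges, and $j-1$ more edges would join them together. So adding $t/2-h$ edges makes this graph connected. Its rank, meaning the number of vertices minus the number of components, is therefore at least $u+1-(t/2-h)$.

The equalities in one part hold with probability $k'^{-\text{rank}}$, and rank is subadditive over the parts. Hence
$$|\kappa_\alpha|\le(2d)^{3t}\beta^t\,k'^{-(u+1-t/2+h)} .$$
Up to a factor $(2d)^{O(t)}$, the contribution is at most
$$k'^{-2}\Big(\frac n{k'^2}\Big)^u(K\beta^4)^{t/2}\Big(\frac{k'^2}K\Big)^{t/2-h}\le k'^{-2}\Big(\frac{6s}{s_1}\Big)^t .$$
This is (13).

**Case 2: $s_2>s_1$.** Let $\psi$ be the quadratic character of $\mathbb F_q$. Take the labels to be $\mathbb F_q\cup\{\infty\}$, with the convention $\psi(\infty+j)=1$. Choose a uniformly random injection $\varphi:\mathbb F_q\to[K]$, and set
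$$X_{i,\varphi(j)}=\beta\,\epsilon_i\,\psi(z_i+j),\qquad \beta^2=\frac{2s}{q-2}.$$
All other entries of $X$ are zero. Since $s_2\le k$, we have $\beta\le1/2$ for $C$ large enough.

We use two classical facts about $\Sigma_J=\sum_{z\in\mathbb F_q}\prod_{j\in J}\psi(z+j)$ (Lidl and Niederreiter, 1997, Chapter 5). First, $\Sigma_J=-1$ when $|J|=2$. Second, Weil's bound gives $|\Sigma_J|\le(|J|-1)\sqrt q$ for every nonempty $J\subseteq\mathbb F_q$.

It follows that the squared distances between the vectors $\pm(\psi(z+j))_j$ lie in $[2q-4,4q]$. The squared distances between centers are $\beta^2/4$ times these, which gives assertion 1. It also follows that
$$\mathbf E\prod_{j\in J}\epsilon_i\psi(z_i+j)=0\quad\text{if }1\le|J|\le3,\qquad \Big|\mathbf E\prod_{j\in J}\epsilon_i\psi(z_i+j)\Big|\le\frac{|J|}{\sqrt q}\quad\text{if }J\ne\emptyset.\tag{14}$$
Here odd products vanish because of the sign. For $|J|=2$, the label $\infty$ cancels $\Sigma_J$.

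The individuals are independent given $\varphi$. By (14), every term of (12) vanishes unless each inner individual has at least four entries. So $u\le t/4$. The moment of a part is bounded by the product of the following factors:

* $\beta$ for each entry;
* $q/K$ for each feature, since the feature must lie in the image of $\varphi$;
* $\min\{1,d/\sqrt q\}$ for each inner individual;
* $1/k$ if the part contains $\chi$.

Every feature and inner individual of $\alpha$ occurs in some part. Therefore
$$|\kappa_\alpha|\le(2d)^{3t}\,k^{-1}\beta^t(q/K)^hq^{-u/2}.$$
Up to a factor $(2d)^{O(t)}$, the contribution is at most
$$k^{-2}\beta^{2t}\Big(\frac nq\Big)^u\Big(\frac{q^2}K\Big)^h\le k^{-2}\Big(\beta^2(n/q)^{1/4}\Big)^t .$$
Since $\beta^2(n/q)^{1/4}=O(s/s_2)$, this is (13). $\blacksquare$

## 7 Putting Things Together

For large separations we use the following special case of Royer (2017, Theorem 1), applied to noise that is sub-Gaussian with proxy $I/4$.

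**Theorem 12 (Royer, 2017).** *Suppose that every population has at least $N\ge3$ members and that*
$$Ns\ge C\big(n+N\ln n+\sqrt{K(n+N\ln n)}\big),$$
*where $C$ is an absolute constant. Then a semidefinite program recovers the partition with probability $1-O(1/n)$.*

*Proof of Theorem 1.* By Chernoff's bound, every population has at least $n/(4k)\ge3$ members, except with probability $1/n$. We distinguish three cases.

**Case 1: $s_*=\sqrt K$.** For four distinct individuals, $\langle x-x',u-u'\rangle$ is a sum of $K$ terms in $[-1,1]$ that are independent given the populations. All such sums are within $s/3$ of their conditional means, except with probability $2n^4\exp(-D^{2\varepsilon}/18)$. The mean is zero if $x$ and $x'$ share a population. Otherwise it is at least $s$ when $u$ and $u'$ come from the populations of $x$ and $x'$. So comparing $\max_{u,u'}\langle x-x',u-u'\rangle$ with $s/2$ decides each pair.

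**Case 2: $s_*<\sqrt K$ and $s>D^{\varepsilon/2}k$.** Here $s\ge D^\varepsilon(1+k\sqrt{K/n})$, and Theorem 12 applies.

**Case 3: $s_*<\sqrt K$ and $s\le D^{\varepsilon/2}k$.** The hypothesis gives $n/k\ge D^{2\varepsilon}kK/s^2$ and $n/k\ge D^{4\varepsilon}(k/s)^4$. Since $k/s\ge D^{-\varepsilon/2}$, it follows that
$$n/k\ge D^\varepsilon\,\Psi(k,s).\tag{15}$$

Let $T=\lceil\Gamma^2\rceil$. Assign the features independently and uniformly to $T\lceil\Gamma\rceil$ blocks, arranged in $T$ groups of equal size. Put
$$R=\frac{8\Lambda s}{T\lceil\Gamma\rceil}\ \ge\ \frac s{\Gamma^3}\ \ge\ D^{\varepsilon/2}.$$
By Chernoff's bound and $\bar\gamma\le\Lambda\gamma$, except with probability $D^{-10}$, every block $B$ and all $a\ne b$ satisfy
$$R/(16\Lambda)\le\|(p_a-p_b)_B\|^2\le R/4.\tag{16}$$
Fix such an assignment. It suffices to decide whether two given individuals $x,x'$ share a population, with error probability at most $D^{-8}$.

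*The algorithm.* Divide the other individuals into $T$ batches of nearly equal size. Put $\tau=6\sqrt{\ln D}$ and $\theta_t=2\tau(T+2-t)$. Round $t$ will produce a list $\mathcal E_t$ supported in group $t$. Define the seminorm
$$|z|_t=\max\{|\langle z,e\rangle|:\ e\in\mathcal E_1\cup\dots\cup\mathcal E_{t-1}\},$$
which is zero for $t=1$.

In round $t$, select the members $u$ of batch $t$ with $|u-x|_t\le\theta_t-\tau$. Run the procedure of Theorem 6 on their features in group $t$, once for each $r\in[k]$ for which there are enough of them. Let $\mathcal E_t$ be the union of the lists. After round $T$, declare that $x$ and $x'$ share a population if $|x'-x|_{T+1}\le\tau$.

*Accuracy of the selection.* The list $\mathcal E_j$ depends only on the batches up to $j$, on the features of $x$ in groups before $j$, and on the algorithm's own randomness. The lists contain at most $D^3$ vectors in all. Let $u$ be $x$, $x'$, or a member of batch $t$, and let $b$ be its population. By Hoeffding's inequality,
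$$\mathbf{Pr}\big[\,|u-p_b|_t>\tau/2\,\big]\le D^{-14}.\tag{17}$$
Let $a$ be the population of $x$, and define
$$C_t=\{b:\ |p_b-p_a|_t\le\theta_t\},\qquad C'_t=\{b:\ |p_b-p_a|_t\le\theta_{t+1}\}.$$
Then $a\in C_{t+1}\subseteq C'_t\subseteq C_t$.

Condition on $x$ and the earlier rounds, with $|x-p_a|_t\le\tau/2$. The bound (17) still holds for members of batch $t$. So a member of a population in $C'_t$ is selected with probability at least $1/2$. Except with probability $D^{-13}$, nobody from a population outside $C_t$ is selected.

*Progress in one round.* Suppose that $r=|C_t|\ge2$. We claim that, except with probability $2D^{-10}$,
$$|C_{t+1}|\le\Big(1-\frac1{24\Gamma}\Big)r.\tag{18}$$
This is immediate if $|C'_t|\le2r/3$. So assume $|C'_t|>2r/3$, which implies $|C'_t|\ge2$.

Selection does not read group $t$. On that group, the selected members of $C_t$ are therefore independent draws from a mixture of at most $r$ product distributions. Its weights $w'_b$ are proportional to $w_b\mathbf{Pr}[\text{selected}\mid b]$. The normalizing constant lies between $r/(6k)$ and $2r/k$. Hence
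$$w'_b\le\frac{12}r\quad(b\in C_t),\qquad w'_b\ge\frac1{8r}\quad(b\in C'_t).$$
Two draws come from different populations with probability at least $|C'_t|(|C'_t|-1)/(64r^2)\ge1/288$. By (16), every block of group $t$ is regular.

By Chernoff's bound, at least $rn/(20kT)$ individuals are selected, except with probability $D^{-13}$. Since $\Psi(r,R)\le\Gamma^{12}\Psi(k,s)$, inequality (15) shows that this number exceeds $\Gamma^{50L}r\Psi(r,R)$.

Apply Theorem 6 with $z=p_a$. Because $\sqrt R/(4\Gamma)>\theta_1$, populations of total weight at least $1/(2\Gamma)$ are excluded from $C_{t+1}$. Each has weight at most $12/r$, so (18) follows.

*Conclusion.* Since $k(1-1/(24\Gamma))^T<1$, inequality (18) forces $C_{T+1}=\{a\}$. Recall that $\theta_{T+1}=2\tau$. By (17), the final test accepts $x'$ exactly when its population is $a$. The failure probabilities total less than $D^{-8}$. A union bound over the pairs completes the proof. $\blacksquare$

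## Appendix A. Proof of Theorem 3

Regard an individual as a vector of $2K$ bits. Each block now has two copies, and we center both with the same $c$. A slot lies in one copy of a block. Replace the exponent $4$ in $\Psi$ by $3$. Then (15) follows from the new hypothesis, and Sections 5 and 7 are unchanged apart from a factor of two in the list sizes. The fourth power was needed only in Lemmas 8 and 9.

*The first score.* Take the two copies of a regular block $B$ as the slots of a score of order one. Then $M=\mathbf E_a(v_a)_B(v_a)_B^{\mathsf T}$. By (2), the projection onto its range has value at least $\Lambda^{-2}\ge\nu$. So only the case $|A|=1$ of Lemma 8 is needed.

*Multiplying scores.* In Lemma 9, write each of the four factors of $Z_{ij}$ as its conditional mean plus a centered noise vector $\xi$. The mean has norm at most one. The noise lies in a space of dimension at most $\Gamma r$ and, by (10), has covariance $O(1/R)\,I$.

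The terms with at most three noise factors have expected squared Frobenius norm $O(\Gamma^3(1+r/R)^3)$. They are handled as before. The remaining term is $Z=(\xi_1\otimes\xi_2)(\xi_3\otimes\xi_4)^{\mathsf T}$.

For independent centered matrices $Z_i$ of size at most $N\times N$, Tropp (2016) gives
$$\Big(\mathbf E\Big\|\sum_iZ_i\Big\|^2\Big)^{1/2}\le C\ln(2N)\Big(\sqrt V+\big(\mathbf E\max_i\|Z_i\|^2\big)^{1/2}\Big),$$
where $V$ is the larger of $\|\sum_i\mathbf EZ_iZ_i^{\mathsf T}\|$ and $\|\sum_i\mathbf EZ_i^{\mathsf T}Z_i\|$. Here $V=O(m\Gamma^2r^2/R^4)$.

Each coordinate of $\xi$ is a sum of boundedly many multilinear forms in the independent noise vectors of the slots. Their coefficient tensors have Frobenius norm at most one. Let $q=\lceil1/\zeta\rceil$. Applying the sub-Gaussian moment bound one slot at a time shows that each coordinate has $L^q$ norm $O_\varepsilon(R^{-1/2})$. Since $m^{1/q}\le\Gamma$, we get
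$$\big(\mathbf E\max_i\|Z_i\|^2\big)^{1/2}=O_\varepsilon(\Gamma^3r^2/R^2).$$

A matrix $P$ with $\|P\|_*\le r$ receives an error of at most $r\|\sum_iZ_i\|/m$ from this term. The $L^2$ norm of that bound is at most
$$O_\varepsilon(\ln D)\Big(\frac{\Gamma r^2}{R^2\sqrt m}+\frac{\Gamma^3r^3}{R^2m}\Big)\le\Gamma^{-10L},$$
because $m\ge\Gamma^{40L}r(1+r/R)^3$. Markov's inequality now gives Lemma 9, and Theorem 3 follows. $\blacksquare$
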